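# ON THE DOUBLE ORACLE ALGORITHM FOR EXTENDED LINEAR-QUADRATIC PROGRAMMING: SHARP WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double oracle algorithm solves a saddle point problem over the convex hulls of all points generated so far, and then adds the two best responses. For fully quadratic extended linear-quadratic programs with coupling constant at most $\gamma$, we prove that it converges linearly at a rate independent of the dimension. The worst-case number of iterations needed to halve the duality gap is $\exp(\pi\gamma\ln\gamma+O(\gamma))$ as $\gamma\to\infty$, whereas primal-dual steepest descent needs $O(\gamma^2)$. If the feasible sets are bounded and new points are generated by linear minimization (simplicial decomposition), the worst-case squared distance to the solution after $n$ iterations has exact order $n^{-\alpha}$, where $\alpha=(2/\pi)\arctan(1/\gamma)$. The upper bounds extend to nonlinear, strongly monotone, Lipschitz variational inequalities. They follow from a sharp packing theorem for solutions on nested convex sets. The examples involve no tie-breaking, and their dimension grows with the number of iterations.

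**Keywords.** Extended linear-quadratic programming, finite-envelope algorithm, double oracle algorithm, simplicial decomposition, variational inequalities.

## 1. Introduction.

The double oracle algorithm is a basic decomposition method for large saddle point problems. We determine its worst-case behavior in the setting where Zhu [1] analyzed primal-dual steepest descent (PDSD).

Consider the Lagrangian

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru \tag{1.1}$$

on a product $U\times V$ of nonempty polyhedral convex sets. We assume the *fully quadratic* case, in which $P$ and $Q$ are symmetric and positive definite. The problems of extended linear-quadratic programming are

$$(\mathcal P)\quad \min_{u\in U}f(u),\ \ f(u)=\max_{v\in V}L(u,v),\qquad\quad (\mathcal Q)\quad \max_{v\in V}g(v),\ \ g(v)=\min_{u\in U}L(u,v).$$

Their solutions form the unique saddle point of $L$. Write $F(u)$ and $G(v)$ for the *best responses*, which attain the inner maximum and minimum. Throughout, $\gamma>0$ is an upper bound for the coupling constant $\|Q^{-1/2}RP^{-1/2}\|$.

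**Theorem 1.1** [1, Theorem 3.1 and (3.15)] (rate of steepest descent). *If $\gamma^2\ge\frac12$, each iteration of PDSD with perfect line search multiplies the duality gap $f(u)-g(v)$ by at most $1-1/(4\gamma^2)$.*

PDSD uses best responses only to define search directions. One might expect to do better by keeping all of them and solving the problem exactly over their convex hulls. The finite generation algorithm of Rockafellar and Wets [2] takes such hulls in one variable. Rockafellar's finite-envelope algorithm [3] takes them in both, but follows the restricted solve with line searches.

Without the line searches, and with all points retained, one obtains the double oracle algorithm of McMahan, Gordon and Blum [4]. Its counterparts for variational inequalities are simplicial decomposition [5] and Dantzig–Wolfe decomposition [6]. No objective function improves monotonically in these methods, and the convergence theorems in [4–7] assert finite termination or convergence without a rate.

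The closest quantitative results are the following.

- Zhang and Sandholm [8] give exponential lower bounds for succinctly described games. Some of these rely on adversarial choices among equilibria or best responses, and such choices can be decisive [9].
- Assos et al. [10] bound the iterations of a modified double oracle algorithm by the length of threshold patterns in the payoff function.
- For convex minimization, simplicial decomposition has the Frank–Wolfe rate $O(1/n)$ [11].
- Gidel, Jebara and Lacoste-Julien [12] obtain rates for saddle point Frank–Wolfe methods under restrictions on the coupling.

We know of no earlier dimension-free rate for the unmodified algorithms under arbitrary coupling.

Our results are governed by

$$\theta=\arctan(1/\gamma),\qquad \alpha=2\theta/\pi\in(0,1). \tag{1.2}$$

Let $H(\gamma)$ be the largest number of iterations that the double oracle algorithm can need to halve the duality gap, over all dimensions, all problems (1.1) with coupling constant at most $\gamma$, and all initial polytopes. We prove that, for $\gamma\ge400$,

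$$(\gamma/300)^{2/\alpha}-2\le H(\gamma)\le\big\lceil(C\gamma^2)^{1/\alpha}\big\rceil,\qquad C:=32e^{10}.$$

The upper bound holds for all $\gamma>0$. Since $2/\alpha=\pi\gamma+O(1/\gamma)$,

$$\ln H(\gamma)=\pi\gamma\ln\gamma+O(\gamma). \tag{1.3}$$

Thus the algorithm always converges linearly, but it can be superexponentially slower than PDSD. For simplicial decomposition on bounded sets, we show that $\alpha$ is the exact convergence exponent for every $\gamma>0$.

Section 2 formulates the algorithm and proves a matrix inequality. Section 3 derives the packing theorem and the convergence rates. Section 4 constructs the matching examples and considers rules that add several responses at a time.

## 2. The Double Oracle Algorithm.

The upper bounds need neither linearity nor finite dimension. Let $Z$ be a nonempty closed convex set in a real Hilbert space. Let $\Phi:Z\to\mathbb R$ be lower semicontinuous with $\Phi-\frac12\|\cdot\|^2$ convex, and let $S$ be a monotone, $\gamma$-Lipschitz mapping on $Z$. Put

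$$B(z,w)=\Phi(z)-\Phi(w)+\langle S(z),z-w\rangle,$$

$$T(z)=\operatorname*{argmax}_{w\in Z}B(z,w),\qquad \varepsilon(z)=B(z,T(z)).$$

For a nonempty closed convex set $Z'\subset Z$, the *solution on $Z'$* is the point $z\in Z'$ with $B(z,w)\le0$ for all $w\in Z'$. It exists and is unique by the standard theory of strongly monotone variational inequalities. The solution on $Z$ is denoted by $\bar z$. Two cases are of main interest.

*Case A (extended linear-quadratic programming).* Take $Z=U\times V$ with $\|(u,v)\|^2=u\cdot Pu+v\cdot Qv$, and

$$\Phi(z)=p\cdot u-q\cdot v+\tfrac12\|z\|^2,\qquad S(z)=(-P^{-1}R^Tv,\;Q^{-1}Ru).$$

For $w=(u',v')$ we have $B(z,w)=L(u,v')-L(u',v)$. Hence $T(z)=(G(v),F(u))$, and $\varepsilon(z)$ is the duality gap. The solution on a product set is the saddle point of $L$ on that set.

*Case B (variational inequalities).* Let $M$ be strongly monotone with modulus $1$ and $\kappa$-Lipschitz on $Z$, where $\kappa>1$. Take $\Phi=\frac12\|\cdot\|^2$ and $S=M-I$. Expanding $\|S(z)-S(w)\|^2$ shows that we may take $\gamma=\sqrt{\kappa^2-1}$, so that $\alpha=(2/\pi)\arcsin(1/\kappa)$. Here

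$$B(z,w)=\langle M(z),z-w\rangle-\tfrac12\|z-w\|^2. \tag{2.1}$$

The solution on $Z'$ is characterized by $\langle M(z),w-z\rangle\ge0$ for all $w\in Z'$. Case A has this form, with the same $B$ and with $\kappa=\sqrt{1+\gamma^2}$.

**Double Oracle Algorithm.**

*Step 0 (initialization).* Choose a nonempty closed convex set $Z_0\subset Z$ and one of the rules in Step 2. Set $k=0$.

*Step 1 (restricted problem).* Compute the solution $z_k$ on $Z_k$.

*Step 2 (generation).* Compute $w_k$ by the chosen rule.

(i) *Best response:* $w_k=T(z_k)$.

(ii) *Linear minimization,* in Case B with $Z$ bounded: $w_k\in\operatorname{argmin}_{w\in Z}\langle M(z_k),w\rangle$. Record the gap $e_k=\langle M(z_k),z_k-w_k\rangle$.

*Step 3 (enlargement).* Choose a closed convex set $Z_{k+1}$ with $Z_k\cup\{w_k\}\subset Z_{k+1}\subset Z$. Increase $k$ by one and return to Step 1.

The *standard enlargement* in Case A keeps $Z_k=U_k\times V_k$ and adjoins each component of $w_k$ to the corresponding convex hull. The upper bounds hold for every enlargement, and the examples use the standard one. Rule (ii) gives simplicial decomposition. By (2.1), $e_k\ge\varepsilon(z_k)$.

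Define $\beta(z,w)=\frac12\big(B(z,w)-B(w,z)\big)$.

**Proposition 2.1** (order and separation). *Let $j<k$.*

(a) *For any nested sets $Z_j\subset Z_k$ with solutions $z_j,z_k$,*

$$\tfrac12\|z_j-z_k\|^2\le\beta(z_j,z_k)\le\varepsilon(z_j). \tag{2.2}$$

*In particular, this holds with $\bar z$ in place of $z_k$.*

(b) *Under rule* (i), $\ \varepsilon(z_k)\le\frac12\gamma^2\|z_j-z_k\|^2$.

(c) *Under rule* (ii), $\ e_k\le\kappa\Omega\|z_j-z_k\|$, *where $\Omega$ is the diameter of $Z$.*

*Proof.* The strongly concave function $B(z_k,\cdot)$ attains its maximum $0$ over $Z_k$ at $z_k$. Thus $B(z_k,z_j)\le-\frac12\|z_j-z_k\|^2$. Monotonicity of $S$ gives $-B(z_k,z_j)\le B(z_j,z_k)$. The number $\beta(z_j,z_k)$ is the average of the two sides, which proves (a).

For (b), use $w_j\in Z_k$, and then the fact that $w_j$ maximizes $B(z_j,\cdot)$ over $Z$:

$$\begin{aligned}\varepsilon(z_k)&\le B(z_k,w_k)-B(z_k,w_j)\\&=B(z_j,w_k)-B(z_j,w_j)+\langle S(z_k)-S(z_j),w_j-w_k\rangle\\&\le-\tfrac12\|w_j-w_k\|^2+\gamma\|z_j-z_k\|\,\|w_j-w_k\|\le\tfrac12\gamma^2\|z_j-z_k\|^2.\end{aligned}$$

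The same two facts give

$$e_k\le\langle M(z_k),w_j-w_k\rangle\le\langle M(z_k)-M(z_j),w_j-w_k\rangle,$$

which proves (c). ∎

So the iterates remain separated while the gap is large, and each one beats all its predecessors by the margin in (2.2). A bounded set in Hilbert space can contain infinitely many separated points. It is the ordering that limits their number.

Qualitatively, this phenomenon is the logarithmic growth of triangular truncation found by Kwapień and Pełczyński [13]. It is also related to the threshold argument in [10]. To obtain the exact exponent, we apply a triangular test to the *logarithm* of a complex kernel.

A Hermitian matrix $\psi$ is *conditionally negative definite* if $\sum_{j,k}c_j\bar c_k\psi_{jk}\le0$ for all complex vectors $c$ with $\sum_jc_j=0$.

**Proposition 2.2** [14, Chapter 3, §2] (negative definite kernels). *Let $\psi$ be conditionally negative definite with zero diagonal. Then $\operatorname{Re}\psi_{jk}\ge0$, and the matrix of principal logarithms $\log(1+\psi_{jk})$ is conditionally negative definite. For each index $l$, the matrix $(\psi_{jl}+\psi_{lk}-\psi_{jk})_{j,k}$ is positive semidefinite.*

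Applying the Cauchy–Schwarz inequality to the last matrix gives

$$|\psi_{jk}|^{1/2}\le|\psi_{jl}|^{1/2}+|\psi_{lk}|^{1/2}. \tag{2.3}$$

The following lemma is the main tool of the paper.

**Lemma 2.3.** *Let $\psi$ be an $n\times n$ conditionally negative definite matrix with zero diagonal, where $n\ge2$. Suppose that*

$$\theta\le\arg\psi_{jk}\le\pi/2,\qquad 1\le|\psi_{jk}|\le\bar\rho\qquad\text{for all }j<k.$$

*Then $n^\alpha\le2e^{10}\bar\rho$.*

*Proof.* Put $\Lambda_{jk}=\log(1+\psi_{jk})$ and $\rho_{jk}=|\psi_{jk}|$. For $m=1,\dots,n-1$, test $\Lambda$ with $c_j=e^{-2\pi imj/n}$, and add the resulting inequalities with weights $2m/n$. We use the identity

$$\sum_{m=1}^{n-1}\frac{2m}{n}e^{2\pi imd/n}=-1-i\cot\frac{\pi d}{n}\qquad(0<|d|<n),$$

which underlies the cotangent matrix of [15]. Since $\Lambda$ is Hermitian with zero diagonal, the result is

$$\sum_{j<k}\cot\frac{\pi(k-j)}{n}\,\operatorname{Im}\Lambda_{jk}\le\sum_{j<k}\operatorname{Re}\Lambda_{jk}. \tag{2.4}$$

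For $j<k$ we have $0\le\operatorname{Im}\Lambda_{jk}\le\pi/2$ and $\operatorname{Re}\Lambda_{jk}\le\ln(2\bar\rho)$. The partial fraction expansion of the cotangent gives, for $0<x<\pi$,

$$\cot x\ge\frac1x-\frac1{\pi-x}-\frac1\pi\ge\frac1x-\frac2{\pi-x}.$$

There are $n-d$ pairs with $k-j=d$. Therefore (2.4) implies

$$\frac2\pi\sum_{j<k}\frac{\operatorname{Im}\Lambda_{jk}}{k-j}\le(n-1)\ln(2e^2\bar\rho). \tag{2.5}$$

For $\rho\ge1$ and $0\le t\le\pi/2$,

$$\frac{d}{dt}\arg(1+\rho e^{it})=\frac12+\frac{\rho^2-1}{2|1+\rho e^{it}|^2}\ge\frac\rho{1+\rho}.$$

Consequently

$$\operatorname{Im}\Lambda_{jk}\ge\theta\Big(1-\frac1{1+\rho_{jk}}\Big)\ge\frac\theta2. \tag{2.6}$$

Also $\sum_{j<k}1/(k-j)\ge(n-1)(\ln n-1)$. Inserting the weaker bound of (2.6) into (2.5) gives the preliminary estimate

$$n^{\alpha/2}\le25\bar\rho. \tag{2.7}$$

We now use (2.7) to control the loss in (2.6). Fix $j$, and arrange the numbers $\rho_{jk}$, $k>j$, as $\rho_{(1)}\le\rho_{(2)}\le\cdots$. By (2.3), the principal submatrix indexed by the first $l$ of these values of $k$ has entries of modulus at most $4\rho_{(l)}$. It inherits the other hypotheses. Thus (2.7) yields $l^{\alpha/2}\le100\rho_{(l)}$, an inequality that is trivial for $l=1$. By the rearrangement inequality and comparison with an integral,

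$$\sum_{k>j}\frac1{(k-j)(1+\rho_{jk})}\le\sum_{l\ge1}\frac{\min\{\frac12,\,100\,l^{-\alpha/2}\}}{l}\le\frac12+\frac{1+\ln200}{\alpha}\le\frac7\alpha.$$

The stronger bound of (2.6) now turns (2.5) into

$$\alpha(\ln n-1)-7\le\ln(2e^2\bar\rho).$$

Since $\alpha<1$, the lemma follows. ∎

## 3. Global Convergence of the Algorithm.

We begin with a statement that does not depend on how the restricted sets are generated. Recall that $C=32e^{10}$. We have not tried to optimize this constant.

**Theorem 3.1** (packing of nested solutions). *Let $Z_0\subset Z_1\subset\cdots$ be nonempty closed convex subsets of $Z$, with solutions $z_0,z_1,\dots$. If $n\ge2$ of these solutions have mutual squared distances at least $\delta>0$, then*

$$n^\alpha\le C\,\varepsilon(z_0)/\delta. \tag{3.1}$$

*Proof.* Put $y_j=S(z_j)/\gamma$ and

$$\psi_{jk}=\tfrac14\big(\|z_j-z_k\|^2+\|y_j-y_k\|^2\big)+\frac i\gamma\,\beta(z_j,z_k).$$

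This matrix is Hermitian with zero diagonal. With $\phi_j=\Phi(z_j)+\frac12\langle S(z_j),z_j\rangle$, we have

$$\beta(z_j,z_k)=\phi_j-\phi_k+\tfrac\gamma2\big(\langle z_j,y_k\rangle-\langle y_j,z_k\rangle\big).$$

Let $c$ be finitely supported with $\sum c_j=0$. In the complexified Hilbert space, put $X=\sum c_jz_j$ and $Y=\sum c_jy_j$. The terms $\phi_j-\phi_k$ cancel, and

$$\sum_{j,k}c_j\bar c_k\psi_{jk}=-\tfrac12\|X\|^2-\tfrac12\|Y\|^2-\operatorname{Im}\langle X,Y\rangle\le0.$$

Thus $\psi$ is conditionally negative definite.

For $j<k$, the Lipschitz property and (2.2) give

$$\tfrac14\|z_j-z_k\|^2\le\operatorname{Re}\psi_{jk}\le\tfrac12\|z_j-z_k\|^2\le\beta(z_j,z_k)=\gamma\operatorname{Im}\psi_{jk}.$$

Hence $\theta\le\arg\psi_{jk}\le\pi/2$ whenever $z_j\ne z_k$. With $\lambda=\sqrt{1+\gamma^{-2}}$, the same inequalities give

$$\tfrac\lambda4\|z_j-z_k\|^2\le|\psi_{jk}|\le\lambda\,\beta(z_j,z_k).$$

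In particular $|\psi_{0k}|\le\lambda\varepsilon(z_0)$. By (2.3), every entry has modulus at most $4\lambda\varepsilon(z_0)$.

Restrict $\psi$ to the $n$ selected indices and divide it by $\lambda\delta/4$. Lemma 2.3 applies with $\bar\rho=16\varepsilon(z_0)/\delta$ and gives (3.1). ∎

**Theorem 3.2** (linear convergence under rule (i)). *Let $m=\lceil(C\gamma^2)^{1/\alpha}\rceil$. For every $j$ there is an index $k$ with $j<k\le j+m$ and $\varepsilon(z_k)\le\frac12\varepsilon(z_j)$. Moreover, for all $k$,*

$$\tfrac12\|z_k-\bar z\|^2\le\varepsilon(z_k)\le\max\{1,\gamma^2\}\,2^{-\lfloor k/m\rfloor}\,\varepsilon(z_0). \tag{3.2}$$

*Proof.* Any $Z_j$ can be regarded as the initial set, so we may take $j=0$. If $\varepsilon(z_0)=0$, all iterates equal $\bar z$.

Otherwise, suppose that $\varepsilon(z_k)>\frac12\varepsilon(z_0)$ for $1\le k\le m$. By Proposition 2.1(b), the points $z_0,\dots,z_m$ have mutual squared distances at least $\varepsilon(z_0)/\gamma^2$. Theorem 3.1 gives $(m+1)^\alpha\le C\gamma^2$, contrary to the choice of $m$.

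It follows that for each $l$ some index $j\le lm$ satisfies $\varepsilon(z_j)\le2^{-l}\varepsilon(z_0)$. Parts (a) and (b) of Proposition 2.1 give $\varepsilon(z_k)\le\gamma^2\varepsilon(z_j)$ for all $k>j$. This proves the second inequality in (3.2). The first is (2.2). ∎

**Theorem 3.3** (convergence under rule (ii)). *In Case B, let $Z$ have finite diameter $\Omega$. For every $n\ge1$,*

$$\tfrac18\|z_n-\bar z\|^2\le\min_{1\le k\le n}e_k\le8C\kappa^2\Omega^2\,n^{-\alpha}. \tag{3.3}$$

*Proof.* For $k\le n$, inequality (2.2) places both $z_n$ and $\bar z$ within distance $\sqrt{2e_k}$ of $z_k$. This gives the first inequality.

For the second, assume $\Omega>0$. Put $t_l=2^{-l}\kappa\Omega^2$, and let $k_l$ be the first index $k\ge1$ with $e_k\le t_l$. Proposition 2.1(c) shows that $k_0=1$. It also shows that the iterates with $k_{l-1}\le k<k_l$ have mutual squared distances at least $t_l^2/(\kappa\Omega)^2$.

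Since $\varepsilon(z_{k_{l-1}})\le2t_l$, Theorem 3.1 yields

$$k_l-k_{l-1}\le(2^{l+1}C\kappa)^{1/\alpha}.$$

Summing, we obtain $k_l\le2(2^{l+1}C\kappa)^{1/\alpha}$. Choose the largest $l\ge0$ for which this bound is at most $n$, or $l=0$ if there is none. Then $k_l\le n$ and $n^\alpha<2^{l+3}C\kappa$. Hence $\min_{1\le k\le n}e_k\le t_l\le8C\kappa^2\Omega^2n^{-\alpha}$. ∎

As $\gamma\to0$, the exponent in (3.3) tends to the value $1$ known for minimization. For large $\gamma$ it is approximately $2/(\pi\gamma)$.

Theorem 3.1 also covers exact best responses in games whose coupling is not bilinear.

**Corollary 3.4** (general convex-concave functions). *Let $U,V$ be nonempty, closed and convex. Let $L$ be strongly convex-concave with modulus $1$ and have a $\kappa$-Lipschitz gradient on $U\times V$, where $\kappa>1$. Starting from any product of nonempty closed convex subsets, the algorithm with $w_k=(G(v_k),F(u_k))$ and standard enlargement halves the duality gap within $\lceil(C\kappa^3)^{1/\alpha}\rceil$ iterations. Here $\alpha=(2/\pi)\arcsin(1/\kappa)$.*

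*Proof.* Use Case B with $M=(\nabla_uL,-\nabla_vL)$. Put $\tilde B(z,w)=L(u,v')-L(u',v)$, and let $d(z)=\max_w\tilde B(z,w)$ be the duality gap. Smoothness gives

$$\tilde B(z,w)\ge\langle M(z),z-w\rangle-\tfrac\kappa2\|z-w\|^2.$$

Taking $w=z+(T(z)-z)/\kappa$ shows that $\varepsilon(z)\le\kappa\,d(z)$.

The Lipschitz gradient also gives

$$\tilde B(z_k,w_k)-\tilde B(z_k,w_j)-\tilde B(z_j,w_k)+\tilde B(z_j,w_j)\le\kappa\|z_j-z_k\|\,\|w_j-w_k\|.$$

The proof of Proposition 2.1(b) therefore yields $d(z_k)\le\frac12\kappa^2\|z_j-z_k\|^2$ for $j<k$. If $d(z_k)>\frac12d(z_0)>0$ for $1\le k\le n$, Theorem 3.1 with $\delta=d(z_0)/\kappa^2$ gives $(n+1)^\alpha\le C\kappa^3$. ∎

For nested subspaces, Theorem 3.1 provides a substitute for the Pythagorean identity of symmetric Galerkin methods. Feischl [16] proved an estimate of the following form, with some exponent smaller than one, for linear inf-sup stable problems. Under strong monotonicity we can allow nonlinear operators and identify the best exponent.

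**Corollary 3.5** (quasi-orthogonality). *In Case B, let $Z$ be the whole space and let the $Z_k$ be nested closed subspaces. Then*

$$\sum_{k=0}^{n-1}\|z_{k+1}-z_k\|^2\le\frac{C\kappa^4}{2(1-\alpha)}\,n^{1-\alpha}\,\|z_0-\bar z\|^2. \tag{3.4}$$

*Proof.* By (2.1), $\varepsilon(z_0)=\frac12\|M(z_0)\|^2\le\frac12\kappa^2\|z_0-\bar z\|^2$. Since $M(z_{k+1})-M(z_k)$ is orthogonal to $Z_k$, we have Céa's inequality

$$\|z_{k+1}-z_k\|\le\kappa\|z_{k+1}-z_j\|\qquad(j\le k).$$

If $l\ge2$ steps have squared length at least $t>0$, their endpoints therefore have mutual squared distances at least $t/\kappa^2$. By Theorem 3.1, the $l$th largest squared step is at most $\frac12C\kappa^4\|z_0-\bar z\|^2l^{-\alpha}$. For $l=1$ the same bound follows from Céa's inequality with $j=0$ and (2.2). Summing over $l$ proves (3.4). ∎

## 4. Worst-Case Examples and Other Generation Rules.

All the examples come from one family of Toeplitz matrices. Fix $n$ and a number $s$ with

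$$0\le s\le\frac{1-\alpha}{8\sin\theta}. \tag{4.1}$$

Let $A=(c_{j-l})_{j,l=1}^n$, where the $c_d$ are the Fourier coefficients of

$$a(\zeta)=(1-\zeta)^{1-\alpha}+s(\zeta^2-2\zeta+2\zeta^{-1}-\zeta^{-2}),\qquad|\zeta|=1.$$

Take $P=Q=\frac12(A+A^T)$ and $R=\frac12(A-A^T)$, and put

$$p_j=-s-\sum_{l\le j}A_{jl},\qquad q=-p.$$

Let $x_k\in\mathbb R^n$, for $0\le k\le n$, have its first $k$ coordinates equal to one and the others zero. Write $\|x\|_P^2=x\cdot Px$, and define

$$h_k(y)=(Ax_k+p)\cdot(y-x_k),\qquad D(0)=0,\qquad D(l)=\prod_{r=1}^{l-1}\Big(1+\frac\alpha r\Big)\quad(l\ge1).$$

**Lemma 4.1.** *The matrix $P$ is positive definite, and $\|P^{-1/2}RP^{-1/2}\|\le\gamma$. Moreover, $\|x_j-x_k\|_P^2=D(|j-k|)$, and*

$$h_k(x_j)=\begin{cases}0,&j\le k-2\text{ or }j=k,\\ s,&j=k-1,\\ -1-s,&j=k+1,\\ -D(j-k),&j\ge k+2.\end{cases} \tag{4.2}$$

*For $l\ge1$, one has $l^\alpha\le D(l)\le2l^\alpha$ and $0\le D(l+1)-D(l)\le\alpha$.*

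*Proof.* Let $\zeta=e^{i\omega}$ with $0<\omega\le\pi$. Put $\rho=2\sin(\omega/2)$ and $\tau=(1-\alpha)\omega/2$. The number $(1-\zeta)^{1-\alpha}$ has real part $\rho^{1-\alpha}\sin(\theta+\tau)>0$, and its imaginary part has modulus $\rho^{1-\alpha}\cos(\theta+\tau)$. The second term of $a(\zeta)$ is purely imaginary, with modulus $2s\rho^2\sin\omega$.

Using $\gamma=\cot\theta$, $\sin\tau\ge(1-\alpha)\rho/2$ and $\rho^\alpha\le2$, we obtain

$$\gamma\operatorname{Re}a-|\operatorname{Im}a|\ge\frac{\rho^{1-\alpha}\sin\tau}{\sin\theta}-2s\rho^2\ge\Big(\frac{1-\alpha}{4\sin\theta}-2s\Big)\rho^2\ge0.$$

The case $\omega<0$ follows by conjugation. For complex $x\ne0$, the number $x^*Ax$ is the average of $a(\zeta)\,|\sum_jx_j\zeta^j|^2$ over the circle. Hence $x^*Px>0$ and $|x^*Rx|\le\gamma x^*Px$. Since $P^{-1/2}RP^{-1/2}$ is skew-symmetric, its norm is at most $\gamma$.

The quantity $\|x_{k+l}-x_k\|_P^2$ is the sum of the entries of an $l\times l$ diagonal block of $A$. The term containing $s$ contributes zero. What remains is the coefficient of $\zeta^{l-1}$ in $(1-\zeta)^{-1-\alpha}$, namely $D(l)$.

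The only entries of $A$ above the diagonal are $A_{j,j+1}=2s$ and $A_{j,j+2}=-s$. Thus the $j$th coordinate of $Ax_k+p$ equals $-s$ for $j=k$, equals $s$ for $j=k-1$, and vanishes for $j\le k-2$. This proves (4.2) for $j\le k$. The other cases follow from

$$h_k(x_j)+h_j(x_k)=-\|x_j-x_k\|_P^2.$$

Finally, $1+\alpha/r\ge(1+1/r)^\alpha$ gives $D(l)\ge l^\alpha$. For $l\ge2$,

$$D(l)\le(1+\alpha)\exp\Big(\alpha\sum_{r=2}^{l-1}\frac1r\Big)\le2l^\alpha.$$

Also $D(l)\le l$ and $D(l+1)-D(l)=\alpha D(l)/l$. ∎

We will take $U=V$. At $(x,x)$, both $\nabla_uL$ and $-\nabla_vL$ equal $Ax+p$. This gives two criteria.

First, if $W$ is convex and contains $x_k$, then $(x_k,x_k)$ is the saddle point on $W\times W$ exactly when $h_k\ge0$ on $W$.

Second, both best responses to $x_k$ minimize $h_k(y)+\frac12\|y-x_k\|_P^2$ over $U$. Thus a point $\hat y\in U$ equals $F(x_k)=G(x_k)$ provided that

$$h_k(y)-h_k(\hat y)+(\hat y-x_k)\cdot P(y-\hat y)\ge0 \tag{4.3}$$

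at every vertex $y$ of $U$. In that case the duality gap at $(x_k,x_k)$ is

$$-2h_k(\hat y)-\|\hat y-x_k\|_P^2. \tag{4.4}$$

**Theorem 4.2** (lower bounds). *Each of the following occurs, under standard enlargement, for a fully quadratic problem (1.1) with coupling constant at most $\gamma$ in which $U=V$ is a simplex.*

(a) *Let $\gamma\ge400$ and $n=\lfloor(\gamma/300)^{2/\alpha}\rfloor$. Under rule* (i), *starting from a product of two segments,*

$$\varepsilon(z_0)=\varepsilon(z_1)=\dots=\varepsilon(z_{n-2})>0.$$

(b) *Let $\gamma>0$ and $m\ge1$. Under rule* (ii), *starting from a single point, for every $k\le m$ the linear minimizer $w_k$ is unique and*

$$2e_k\ge2\varepsilon(z_k)\ge\|z_k-\bar z\|^2\ge\frac{(1-\alpha)^2}{576}\,\Omega^2m^{-\alpha}.$$

*Proof.* (a) Take $s=\gamma/16$. This satisfies (4.1), since $\alpha\le\frac12$ and $1/\sin\theta\ge\gamma$. Put $b=s/13\ge1$. Then

$$D(n)\le2(\gamma/300)^2\le(\gamma/208)^2=b^2.$$

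Define

$$y_j=x_{j-1}+b(x_{j+1}-x_{j-1})\quad(1\le j<n),$$

$$W_k=\operatorname{co}\{x_0,x_1,y_1,\dots,y_{k-1}\}\quad(1\le k\le n),$$

and let $U=V=W_n$. The generators are affinely independent. Since $x_{j+1}$ lies between $x_{j-1}$ and $y_j$, induction gives $x_k\in W_k$.

By (4.2), $h_k$ is nonnegative at $x_0$ and $x_1$, and $h_k(y_j)=b\,h_k(x_{j+1})\ge0$ for $j<k$. Thus $(x_k,x_k)$ is the saddle point on $W_k\times W_k$.

We next verify (4.3) with $\hat y=y_k$, for $1\le k<n$. By (4.2),

$$h_k(y_k)=-b(1+s)-(b-1)s\le-13b^2.$$

For $j>k$,

$$h_k(y_j)\ge-D(j-1-k)-b\big(D(j+1-k)-D(j-1-k)\big)\ge-b^2-2b\ge-3b^2.$$

Here we have dropped the nonnegative term $(b-1)s$ that occurs when $j=k+2$. Hence $h_k(y)-h_k(y_k)\ge10b^2$ at every vertex $y\ne y_k$.

In the $P$-norm, each $y_j$ is within $2b$ of $x_j$, and any two of the points $x_j$ are within $b$ of each other. Therefore

$$(y_k-x_k)\cdot P(y-y_k)\ge-2b\cdot5b=-10b^2.$$

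This proves (4.3).

Starting from $W_1\times W_1$, the algorithm consequently produces $z_k=(x_{k+1},x_{k+1})$ for $0\le k<n$. For $1\le k<n$, neither $h_k(y_k)$ nor $\|y_k-x_k\|_P$ depends on $k$, the latter because $P$ is Toeplitz. By (4.4), the first $n-1$ gaps are equal and are at least $22b^2$.

(b) Take $s=0$, $n=2m$ and $b=2D(n)/(1-\alpha)$. Define

$$y_j=x_j+b(x_{j+1}-x_j)\quad(0\le j<n),\qquad W_k=\operatorname{co}\{x_0,y_0,\dots,y_{k-1}\},$$

and let $U=V=W_n$. Again $x_k\in W_k$. By (4.2), $h_k$ vanishes on $W_k$. For $k<n$ we have $h_k(y_k)=-b$, whereas for $j>k$,

$$h_k(y_j)\ge-D(n)-\alpha b=-\tfrac12(1+\alpha)b>-b.$$

Thus $(y_k,y_k)$ is the unique linear minimizer. Starting from $(x_0,x_0)$, the algorithm produces $z_k=(x_k,x_k)$, and $\bar z=(x_n,x_n)$.

For $k\le m$, we get $\|z_k-\bar z\|^2=2D(n-k)\ge2m^\alpha$. The $P$-diameter of $W_n$ is at most $2b+\sqrt{D(n)}\le3b$. Since $D(n)\le4m^\alpha$,

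$$\Omega^2\le18b^2\le\frac{1152\,m^{2\alpha}}{(1-\alpha)^2}.$$

These estimates, together with (2.2) and $e_k\ge\varepsilon(z_k)$, prove (b). ∎

Theorems 3.2 and 4.2(a) establish (1.3). Theorems 3.3 and 4.2(b) match up to a factor depending only on $\gamma$.

The family with $s=0$ also shows that the exponents in (3.1) and (3.4) are best possible. Give $\mathbb R^n$ the $P$-norm, take $M(x)=P^{-1}(Ax+p)$ and $\kappa=\sqrt{1+\gamma^2}$, and let $Z_k$ be spanned by the first $k$ coordinate vectors. The solutions are $x_0,\dots,x_n$. All steps have length one and all mutual distances are at least one. On the other hand, $\|x_0-x_n\|_P^2\le2n^\alpha$ and $\varepsilon(x_0)\le\kappa^2n^\alpha$.

One may ask whether longer chains of responses remove the slow convergence. PDSD uses $G(F(u))$ and $F(G(v))$, and the third update scheme of [1] goes one response further. Consider therefore the *rule of depth $\ell$*, which adjoins the components of $T(z_k),T^2(z_k),\dots,T^\ell(z_k)$ at every iteration. Theorem 3.2 applies to it.

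**Theorem 4.3** (responses of arbitrary depth). *Let $\gamma\ge400$ and $n=\lfloor(\gamma/64)^{1/\alpha}\rfloor$. There is a fully quadratic problem with coupling constant at most $\gamma$, and a single starting point, such that for every $\ell\ge1$ the rule of depth $\ell$ gives*

$$\varepsilon(z_k)=\varepsilon(z_0)>0\qquad\text{whenever }k\ell<n.$$

*Proof.* Take $s=\gamma/16$, so that $D(n)\le s/2$. Put $W_k=\operatorname{co}\{x_0,\dots,x_k\}$ and $U=V=W_n$. By (4.2), $(x_k,x_k)$ is the saddle point on $W_k\times W_k$.

For $k<n$, take $\hat y=x_{k+1}$. At any other vertex, the left side of (4.3) is at least

$$-D(n)+1+s-\sqrt{D(n)}>0.$$

Hence $F(x_k)=G(x_k)=x_{k+1}$, and the gap (4.4) equals $1+2s$. Starting from $(x_0,x_0)$, we obtain $z_k=(x_{k\ell},x_{k\ell})$ as long as $k\ell<n$. ∎

For every fixed depth, the worst-case halving time is therefore $\exp(\Theta(\gamma\ln\gamma))$. On the same problems, PDSD halves the gap with $O(\gamma^2)$ iterations by Theorem 1.1. Exact restricted solves, unlimited memory and longer chains of responses thus cannot replace its step length control.

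The lower bounds use dimensions at least as large as the number of iterations, so they do not preclude fast finite termination on small problems. We have not determined the $O(\gamma)$ term in (1.3). For fixed $\ell\ge2$, our bounds place the leading constant in the exponent between $\pi/2$ and $\pi$.
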